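# Relaxation versus Randomization in Resilient Constrained Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much randomization a policy needs when the constraints of a Markov decision process (MDP) may be relaxed. The classical limited randomization theorem allows one randomization per constraint, which says little when constraints are numerous. We show that relaxing $m$ per-step constraints by $\epsilon$ reduces this number to $O(\epsilon^{-2}\log m)$ with no loss of reward, whatever the number of states, the number of actions and the horizon. More precisely, the worst-case relaxation that permits $k\le m/8$ randomizations is $\Theta(\min\{1,\sqrt{\log(m/k)/k}\})$, for every discount factor and for average reward. For a smooth relaxation cost, $k$ randomizations come within $O(1/k)$ of the optimal resilient objective, and this is also tight. These results follow from a theorem on general polytopes: Maurey's sampling bound survives any number of exact linear equations, once support size is replaced by face dimension. The proof analyzes a random walk in the Fisher metric and gives a polynomial-time algorithm.

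## 1 INTRODUCTION

In constrained reinforcement learning (RL), an agent maximizes a reward while keeping other cumulative quantities above prescribed levels. The list of requirements can be long. A scheduler owes service to each user, and a patrolling robot owes time to each region of a map. The levels are rarely known exactly. Resilient constrained RL (Ding et al., 2024) therefore treats them as negotiable, and relaxes them at a price to gain reward or restore feasibility.

Constraints also change the form of an optimal policy. Without them, a deterministic policy is optimal. With them, the agent must in general randomize, which makes its decisions harder to audit and reproduce. The basic structural theorem of the subject limits this effect: with $m$ constraints, some optimal stationary policy uses at most $m$ randomizations (Ross, 1989; Feinberg and Shwartz, 1996; Altman, 1999). Once there are as many constraints as states, however, this allows the policy to randomize everywhere.

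If the constraints are negotiable, one can ask how much determinism a small relaxation buys. We determine the answer up to an absolute constant. It does not depend on the dynamics.

**Contribution.** We prove three groups of results.

- Any stationary policy can be replaced by one with at most $k$ randomizations and the same reward, while each of $m$ utility values moves by $O(\sqrt{\log(2m/k)/k})$. This holds for discounted, finite-horizon and unichain average-reward problems. We prove a matching lower bound for every discount factor.
- For a smooth relaxation cost, restricting the resilient problem to $k$ randomizations costs $\Theta(1/k)$ in the worst case. We also treat infinite constraint families, and obtain fully deterministic policies when no single state is likely to be visited.
- All upper bounds come from one geometric theorem. A probability vector satisfying a system of linear equations can be rounded, without bias, to a face of dimension at most $k$ of the solution polytope. The variance is at most 23 times the standard bound for $k+1$ independent samples, however many equations there are.

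**Related Work.** Pricing the relaxation of requirements was proposed for control by Chamon et al. (2020), for supervised learning by Hounie et al. (2023), and for RL by Ding et al. (2024). These works do not bound randomization. The classical bound of $m$ is an instance of the theorem of Dubins (1962) on extreme points. Finding the best deterministic stationary policy is NP-hard (Feinberg, 2000), while McMahan (2024) approximates the best deterministic history-dependent policy under one constraint. Deterministic policies suffice in atomless MDPs (Feinberg and Piunovskiy, 2019). To our knowledge, no bound on the randomizations of a nearly feasible optimal stationary policy was known that is sublinear in $m$ and independent of the MDP.

For the simplex, our geometric bounds are Maurey's lemma (Pisier, 1981) and its refinement through discrepancy theory (Spencer, 1985; Reis and Rothvoss, 2022). Kerdreux et al. (2017) give bounds of Maurey type for sums of sets, which correspond to one-step problems. Akchen and Mišić (2020) sample the columns of a linear program, with guarantees that are instance-dependent and conditional on feasibility. The rounding walks of Lovett and Meka (2015) and Bansal (2019) preserve linear equations whose number is at most a fixed fraction of the live variables. Our theorem has no such restriction.

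We borrow several ideas. Freezing a constraint when it reaches a threshold is due to Lovett and Meka (2015). On the simplex, our walk discretizes the Wright–Fisher diffusion, whose loss of types at speed $1/t$ is classical (Kingman, 1982). We use the change of density of Lewis (1978), which Talagrand (1990) combined with repeated halving. Square-root potentials were used to remove a logarithm in bandit problems by Audibert and Bubeck (2009). The main new step is Lemma 2.

## 2 CONSTRAINED MDP

Consider an MDP with a finite state space $S$, finite action sets $A(s)$, transition kernel $P$, initial distribution $\rho$ and discount factor $\gamma\in[0,1]$. The reward $r$ takes values in $[0,1]$. The utilities $g=(g_1,\dots,g_m)$ take values in $[-1,1]$, with nominal thresholds already subtracted. If $\gamma=1$, we assume that every stationary policy has a single recurrent class. All policies below are stationary.

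The occupancy polytope is
$$
\mathcal Q=\Big\{q\ge0:\ \sum_{s,a}q(s,a)=1,\ \ \sum_a q(s,a)=(1-\gamma)\rho(s)+\gamma\sum_{s',a'}P(s\,|\,s',a')\,q(s',a')\ \ \forall s\Big\}.\tag{1}
$$
The occupancy measure $q^\pi$ of a policy $\pi$ is the unique element of $\mathcal Q$ of the form $\nu(s)\pi(a\,|\,s)$. For a function $f$ of state and action, let $V_f^\pi=\langle f,q^\pi\rangle$.

Values are thus measured per step. For $\gamma<1$ we have $V_f^\pi=(1-\gamma)\mathbb E\sum_{t\ge0}\gamma^tf(s_t,a_t)$, and for $\gamma=1$ it is the long-run average. A finite-horizon problem is the case $\gamma=1$ in which time is part of the state and the process restarts after the last step.

For a relaxation $\xi\in\mathbb R^m$, the constrained problem is
$$
V^\star(\xi)=\max_\pi\ V_r^\pi\quad\text{subject to}\quad V_g^\pi\ge\xi .\tag{2}
$$
Given a relaxation cost $h$, the resilient problem of Ding et al. (2024) is
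$$
\max_{\pi,\ \xi}\ V_r^\pi-h(\xi)\quad\text{subject to}\quad V_g^\pi\ge\xi .\tag{3}
$$
They call its optimal relaxation a resilient equilibrium.

**Definition 1 (Number of Randomizations).** For a policy $\pi$, let
$$
\operatorname{rand}(\pi)=\sum_{s}\big(|\operatorname{supp}\pi(\cdot\,|\,s)|-1\big).
$$

A policy with $\operatorname{rand}(\pi)\le k$ is deterministic outside at most $k$ states.

This count has a geometric meaning. Call $\mathcal P=\{x\in\mathbb R^N: x\ge0,\ Bx=c\}$ a *simplex section* if its equations include $\sum_ix_i=1$. For $x\in\mathcal P$, put
$$
\mathcal T(x)=\{u\in\ker B:\ u_i=0\text{ whenever }x_i=0\},\qquad \dim(x)=\dim\mathcal T(x).
$$
Then $\dim(x)$ is the dimension of the smallest face of $\mathcal P$ that contains $x$. For $q\in\mathcal Q$, let $\pi_q(a\,|\,s)=q(s,a)/\sum_{a'}q(s,a')$, with a fixed action wherever the denominator vanishes. Lemma 1 links the two counts; see Appendix A.1 for proof.

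**Lemma 1 (Randomizations and Face Dimension).** *Let $\mathcal P$ be obtained from $\mathcal Q$ by adding $p\ge0$ linear equations, and let $q\in\mathcal P$. Then $\pi_q$ has occupancy measure $q$, and $\operatorname{rand}(\pi_q)\le p+\dim(q)$.*

Taking a vertex of $\mathcal P$ gives one randomization per equation, as in the classical theorem.

### 2.1 Examples Where Simple Rounding Fails

**Sampling deterministic policies.** Write $q^\pi$ as a mixture of occupancy measures of deterministic policies, and sample $O(\epsilon^{-2}\log m)$ of them. A lottery over the sample matches all $m$ values to within $\epsilon$. But the lottery is not stationary, and its stationary equivalent can randomize in every state. The difference matters for $\gamma=1$. A stationary policy attains its values along almost every trajectory, whereas every outcome of the lottery may violate a constraint badly.

**Rounding state by state.** Take horizon $2H$ with $H\ge2$. In each of the first $H$ steps the agent may stop, and in the last $H$ steps it earns utility one if it has stopped. Let $\pi$ stop with probability $1/H$ at each opportunity, so that it stops with total probability between $1/2$ and $3/4$. Make all but $k$ states deterministic and leave the rest unchanged. The stopping probability is now either one or at most $k/H$, so a small error requires $k=\Omega(H)$. A horizon-free method must also retune the states that remain random.

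## 3 RESILIENCE AND LIMITED RANDOMIZATION

We determine the trade-off for uniform relaxations in Section 3.1. We turn to priced relaxations and general constraint families in Section 3.2. Running times count real arithmetic operations, including square roots and logarithms, for a known model.

### 3.1 Sharp Trade-Off

Theorem 1 allows $p$ hard requirements, which are kept exactly, alongside $m$ soft ones; see Appendix B.1 for proof.

**Theorem 1 (Limited Randomization under Relaxation).** *Let $\pi$ be a policy, let $f_1,\dots,f_p$ be arbitrary functions of state and action, and let $0\le k<m$. There is a policy $\pi'$ with $\operatorname{rand}(\pi')\le p+k$ such that $V_{f_j}^{\pi'}=V_{f_j}^{\pi}$ for all $j$ and*
$$
\max_{i\le m}\big|V_{g_i}^{\pi'}-V_{g_i}^{\pi}\big|\ \le\ 150\sqrt{\frac{\log\big(32m/(k+1)\big)}{k+1}} .
$$
*It can be computed in expected polynomial time.*

Taking $p=1$ and $f_1=r$, with $k-1$ in place of $k$, gives the following.

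**Corollary 1 (No Loss of Reward).** *If Problem (2) is feasible and $1\le k\le m$, there is a policy $\pi'$ with*
$$
\operatorname{rand}(\pi')\le k,\qquad V_r^{\pi'}=V^\star(\xi),\qquad V_{g_i}^{\pi'}\ge\xi_i-150\sqrt{\frac{\log(32m/k)}{k}}\quad\text{for all }i.
$$

A further relaxation by $\epsilon\le1$ therefore permits $O(\epsilon^{-2}\log(2+\epsilon^2m))$ randomizations. No strict feasibility, coverage or mixing condition is needed. The next result shows that the order cannot be improved; see Appendix B.2 for proof.

**Theorem 2 (Lower Bounds).** *There is an absolute constant $c>0$ such that the following hold for all $\gamma\in[0,1]$, $k\ge1$ and $m\ge8k$.*

*(i) There is an MDP for which Problem (2) is feasible at $\xi=0$, while every policy with $\operatorname{rand}(\pi)\le k$ has*
$$
\min_iV_{g_i}^\pi\le-c\,\min\Big\{1,\sqrt{\log(m/k)/k}\Big\}.
$$

*(ii) Let $h(\xi)=\frac{L_h}2\|\xi\|^2$. There is an MDP with $R=\max_{s,a}\|g(s,a)\|>0$ in which every feasible pair $(\pi,\xi)$ with $\operatorname{rand}(\pi)\le k$ is at least $L_hR^2/(32k)$ below the optimum of Problem (3).*

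In these examples, actions do not affect transitions. So in the worst case, controlled dynamics need no more randomization than a one-step problem, up to a constant factor.

### 3.2 Resilient Equilibrium and General Constraint Families

When relaxation is priced smoothly, the rate improves and the logarithm disappears. See Appendices B.3–B.5 for the proofs of this subsection.

**Theorem 3 (Nearly Deterministic Resilient Policy).** *Let $h$ have an $L_h$-Lipschitz gradient on $\mathbb R^m$, let $\|g(s,a)\|\le R$ for all $(s,a)$, and let $(\pi^\star,\xi^\star)$ solve Problem (3). For every $k\ge0$, one can sample from it, in expected polynomial time, a feasible pair $(\pi',\xi')$ with $\operatorname{rand}(\pi')\le k$ and*
$$
\mathbb E\,\xi'=\xi^\star,\qquad \mathbb E\|\xi'-\xi^\star\|^2\le\frac{23R^2}{k+1},
$$
$$
\mathbb E\big[V_r^{\pi'}-h(\xi')\big]\ \ge\ V_r^{\pi^\star}-h(\xi^\star)-\frac{12L_hR^2}{k+1}.
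$$

Theorem 2(ii) shows that this is tight. For the mean-square cost $h(\xi)=\frac\alpha m\|\xi\|^2$, the loss is at most $24\alpha/(k+1)$ for every $m$.

The number of constraints can also be replaced by their statistical complexity. For a bounded set $\mathcal G\subset\mathbb R^N$, define
$$
w(\mathcal G)=\sup_\mu\ \mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^N\sqrt{\mu_i}\,z_i\,g(i)\Big|,
$$
where $\mu$ ranges over probability vectors and the $z_i$ are independent standard Gaussians. For an MDP, $i$ ranges over state-action pairs.

**Theorem 4 (Arbitrary Constraint Families).** *There is an absolute constant $C$ with the following property. For every policy $\pi$, bounded family of utilities $\mathcal G$ and $k\ge1$, there is a policy $\pi'$ with*
$$
\operatorname{rand}(\pi')\le k,\qquad V_r^{\pi'}=V_r^\pi,\qquad\sup_{g\in\mathcal G}\big|V_g^{\pi'}-V_g^\pi\big|\le \frac{C\,w(\mathcal G)}{\sqrt k}.
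$$

For indicators of a family of regions of VC dimension $v$, Dudley's entropy bound gives $w(\mathcal G)=O(\sqrt v)$ (Vershynin, 2018, Chapter 8). For example, $O(\epsilon^{-2})$ randomizations preserve, to within $\epsilon$, the fraction of time that a planar robot spends in every disc.

The remaining randomizations can be removed if no state is likely to be visited. For $\gamma<1$, let $\theta=\sup_{s,\pi}\mathbb E^\pi[\gamma^{t(s)}]$, where $t(s)\ge0$ is the first visit time of $s$.

**Corollary 2 (Deterministic Policies).** *Let $\gamma<1$. For every policy $\pi$ there is a deterministic policy whose reward value and $m$ utility values are all within $C\sqrt{\theta\log(2m)}$ of those of $\pi$, where $C$ is an absolute constant.*

This is a quantitative finite counterpart of the theorem of Feinberg and Piunovskiy (2019) for atomless MDPs.

## 4 POLICY ROUNDING

We describe the algorithm in Section 4.1 and give its guarantee for general polytopes in Section 4.2.

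### 4.1 Fisher Walk

Fix a simplex section $\mathcal P\subset\mathbb R^N$. For a probability vector $x$ and vectors $u,v$ supported on $\operatorname{supp}x$, the Fisher inner product is
$$
\langle u,v\rangle_x=\sum_{i:\,x_i>0}\frac{u_iv_i}{x_i}.
$$
Write $\|\cdot\|_x$ for its norm.

Let $\mathcal K\subseteq\mathcal P$ be obtained by adding finitely many linear inequalities. Let $\mathcal T_{\mathcal K}(x)\subseteq\mathcal T(x)$ be the space of directions that keep every inequality tight at $x$ tight. A *rule* looks at the current point and either stops or returns a nonzero subspace $F\subseteq\mathcal T_{\mathcal K}(x)$.

> **Algorithm 1** Fisher walk
>
> **Input:** $x\in\mathcal K$ and a rule. Set the clock $T=0$.
>
> While the rule returns a subspace $F$:
> 1. Compute a basis $u^1,\dots,u^n$ of $F$ that is orthonormal for $\langle\cdot,\cdot\rangle_x$.
> 2. Let $\ell_j$ be the largest $\ell\le N^{-2}$ such that both points $x\pm\ell u^j$ lie in $\mathcal K$. Put $\tau=(\sum_j\ell_j^{-2})^{-1}$.
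> 3. Draw $j$ with probability $\tau/\ell_j^2$, and draw a uniform sign.
> 4. Set $x\leftarrow x\pm\ell_ju^j$ and $T\leftarrow T+\tau$.
>
> **Output:** the final point $x'$ and the final clock $T$.

Each $\ell_j$ is positive, and each step has mean zero and covariance $\tau\sum_ju^j(u^j)^\top$. Coordinates that reach zero stay there, so $\mathcal T(x)$ can only shrink.

The next two lemmas say that the walk cannot move in many directions for long, and that the clock controls the error. See Appendices C.1–C.2 for proofs.

**Lemma 2 (Clock Bound).** *Suppose that all subspaces returned by the rule lie in a fixed subspace $E$ of dimension $d$ and have dimension at least $n_0>0$. Then*
$$
\mathbb E\,T\le\frac{8\sqrt d}{n_0^{3/2}} .
$$

In particular, halving the dimension $d$ takes clock time $O(1/d)$, regardless of $N$ and of the equations.

**Lemma 3 (Termination and Concentration).** *Start the walk at $x$, and suppose $\mathbb E\,T<\infty$. If $\mathcal K$ has $I$ inequalities, the expected number of steps is at most $2I+N^5\,\mathbb E\,T$, and $\mathbb E\,x'=x$. Moreover:*

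*(i) For Euclidean vectors $\phi_1,\dots,\phi_N$ of norm at most $R$,*
$$
\mathbb E\Big\|\sum_i(x_i'-x_i)\phi_i\Big\|^2\le R^2\,\mathbb E\,T .
$$

*(ii) Suppose that $|\langle g,u\rangle|\le\sigma\|u\|_y$ for all $u\in F$, whenever the rule returns $F$ at a point $y$. Then for $T_0\ge1/N$ and $0<\epsilon\le N\sigma$,*
$$
\Pr\big(|\langle g,x'-x\rangle|\ge\epsilon,\ T\le T_0\big)\le2\exp\Big(-\frac{\epsilon^2}{4\sigma^2T_0}\Big).
$$
*For $g\in[-1,1]^N$, the hypothesis always holds with $\sigma=1$.*

### 4.2 Sampling under Exact Equations

Three choices of rule give the three parts of the following theorem; see Appendix C.3 for proof.

**Theorem 5 (Rounding to a Low-Dimensional Face).** *Let $\mathcal P$ be any simplex section, let $x\in\mathcal P$, and let $k\ge0$ be an integer. Each part below provides a point $x'\in\mathcal P$ with $\dim(x')\le k$ and $\operatorname{supp}x'\subseteq\operatorname{supp}x$.*

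*(i) There is a random $x'$ with $\mathbb E\,x'=x$ such that, for all Euclidean vectors $\phi_1,\dots,\phi_N$,*
$$
\mathbb E\Big\|\sum_i(x_i'-x_i)\phi_i\Big\|^2\le\frac{23\max_i\|\phi_i\|^2}{k+1}.
$$
*There is also an event $\mathcal E$ of probability at least $1/2$ such that, for all $g\in[-1,1]^N$ and $\epsilon>0$,*
$$
\Pr\big(|\langle g,x'-x\rangle|\ge\epsilon\ \big|\ \mathcal E\big)\le4e^{-(k+1)\epsilon^2/184}.
$$

*(ii) Given $g_1,\dots,g_m\in[-1,1]^N$ with $m>k$, there is $x'$ with*
$$
\max_l|\langle g_l,x'-x\rangle|\le150\sqrt{\frac{\log(32m/(k+1))}{k+1}}.
$$

*(iii) Given a bounded $\mathcal G\subset\mathbb R^N$, there is $x'$ with $\sup_{g\in\mathcal G}|\langle g,x'-x\rangle|\le C\,w(\mathcal G)/\sqrt{k+1}$, where $C$ is an absolute constant.*

*The points in (i) and (ii) can be computed in expected polynomial time.*

On the simplex, the empirical distribution of $k+1$ samples lies on a face of dimension at most $k$ and satisfies the variance bound in (i) with constant one. In general it breaks the equations, which for an MDP are the flow equations in (1). Theorem 5 keeps all of them at the cost of a constant factor.

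The walk in (i) never looks at the utilities. A policy can therefore be rounded before its constraints have been specified.

## 5 CONCLUDING REMARKS

We have determined, up to an absolute constant, how much relaxation is needed to limit the randomization of a stationary policy. A relaxation of $\epsilon$ lowers the classical count from $m$ to $O(\epsilon^{-2}\log m)$, and a smooth relaxation cost lowers it to $O(L_hR^2/\epsilon)$ for an objective loss of $\epsilon$. Neither bound involves the size or horizon of the MDP.

Our constants are not optimized, and the lower bound does not cover $m/8<k<m$. The algorithm uses a known tabular model. It remains open whether the same trade-off can be reached by a model-free method that works directly with policy parameters.

# Supplementary Materials

## A Proofs in Section 2

### A.1 Proof of Lemma 1

Put $\nu(s)=\sum_aq(s,a)$. Then $q(s,a)=\nu(s)\pi_q(a\,|\,s)$ and $q\in\mathcal Q$, so $q$ is the occupancy measure of $\pi_q$. With $S_q=\operatorname{supp}\nu$, we have
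$$
\operatorname{rand}(\pi_q)=|\operatorname{supp}q|-|S_q|.
$$

The space $\mathcal T(q)$ consists of the vectors $u$ supported on $\operatorname{supp}q$ that solve the homogeneous equations of $\mathcal P$. If $s\notin S_q$, then (1) forces $\gamma P(s\,|\,s',a')=0$ on $\operatorname{supp}q$. The homogeneous flow equation at $s$ therefore holds automatically.

The remaining $|S_q|$ flow equations sum to $(1-\gamma)\sum_{s,a}u(s,a)=0$. Together with the normalization equation they are thus linearly dependent, and have rank at most $|S_q|$. Counting the $p$ added equations gives $\dim(q)\ge|\operatorname{supp}q|-|S_q|-p$. ∎

## B Proofs in Section 3

The upper bounds use Theorem 5, which is proved independently in Appendix C.

### B.1 Proof of Theorem 1

Let $\mathcal P=\{q\in\mathcal Q:\langle f_j,q\rangle=V_{f_j}^\pi\text{ for }j\le p\}$. Apply Theorem 5(ii) to $x=q^\pi$, and let $\pi'=\pi_{x'}$. By Lemma 1, $\pi'$ has occupancy measure $x'$ and $\operatorname{rand}(\pi')\le p+k$. ∎

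### B.2 Proof of Theorem 2

Take $M$ states, actions $\pm1$ and reward $r=0$. Let $\rho$ and every $P(\cdot\,|\,s,a)$ be uniform. For each $b$ in a set $W\subseteq\{\pm1\}^M$ with $|W|\le m$, define the utility $g_b(s,a)=a\,b_s$. Add zero utilities to reach $m$.

For a policy $\pi$, put $y_s=\pi(1\,|\,s)-\pi(-1\,|\,s)$. For every $\gamma$,
$$
V_{g_b}^\pi=\langle b,y\rangle/M .
$$
The uniform policy is feasible at $\xi=0$. If $\operatorname{rand}(\pi)\le k$, then at least $M-k$ entries of $y$ equal $\pm1$.

*Hadamard construction.* Let $M$ be a power of two with $2k\le M<4k$. Let $W$ consist of the rows of a Hadamard matrix $U$ of order $M$ and their negatives, so $|W|=2M<8k\le m$. If $\operatorname{rand}(\pi)\le k$, then
$$
\|Uy\|^2=M\|y\|^2\ge M^2/2.
$$
Some entry of $Uy$ has absolute value at least $\sqrt{M/2}$. Hence
$$
\min_bV_{g_b}^\pi\le-\frac1{\sqrt{2M}}\le-\frac1{\sqrt{8k}}.\tag{4}
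$$

Also, any $\xi\le V_g^\pi$ has $\|\xi\|^2\ge\|Uy\|^2/M^2\ge1/2$. The optimum of Problem (3) is zero, so the loss is at least $L_h/4$. Since $R^2=2M<8k$, this proves (ii).

*Net construction.* Let $M=2k$, let $1\le J\le k$ be an integer, and put $n=\lfloor k/J\rfloor\ge k/(2J)$. Fix $y$ with at least $k$ entries $\pm1$, and choose $J$ disjoint groups of $n$ such entries.

For uniform $b\in\{\pm1\}^M$, the contribution $Z$ of one group to $\langle b,y\rangle$ is symmetric, with $\mathbb EZ^2=n$ and $\mathbb EZ^4\le3n^2$. The Paley–Zygmund inequality gives $\Pr(Z\le-\sqrt n/2)\ge3/32$. The groups are independent. The contribution of the other entries is independent of them and symmetric. Therefore
$$
\Pr\big(\langle b,y\rangle\le-J\sqrt n/2\big)\ge\tfrac12(3/32)^J\ge22^{-J}.
$$

By Lemma 7, there is a set $W$ that meets all these halfspaces and has $|W|\le C_1^Jk$, for an absolute constant $C_1\ge8$. With this $W$, every policy with $\operatorname{rand}(\pi)\le k$ satisfies
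$$
\min_bV_{g_b}^\pi\le-\frac{J\sqrt n}{4k}\le-\frac16\sqrt{\frac Jk}.\tag{5}
$$

If $m\ge C_1k$, use (5) with $J=\min\{k,\lfloor\log(m/k)/\log C_1\rfloor\}$. If $8k\le m<C_1k$, use (4). This proves (i). ∎

### B.3 Proof of Theorem 3

Apply Theorem 5(i) with $\mathcal P=\mathcal Q$ and $x=q^{\pi^\star}$. Put
$$
\pi'=\pi_{x'},\qquad \xi'=\xi^\star+V_g^{\pi'}-V_g^{\pi^\star}.
$$
This pair is feasible, and $\operatorname{rand}(\pi')\le k$ by Lemma 1. Unbiasedness gives $\mathbb E\,\xi'=\xi^\star$ and $\mathbb EV_r^{\pi'}=V_r^{\pi^\star}$. The choice $\phi_{(s,a)}=g(s,a)$ gives the bound on $\mathbb E\|\xi'-\xi^\star\|^2$. The last claim follows by taking expectations in
$$
h(\xi')\le h(\xi^\star)+\langle\nabla h(\xi^\star),\xi'-\xi^\star\rangle+\tfrac{L_h}2\|\xi'-\xi^\star\|^2.\qquad∎
$$

### B.4 Proof of Theorem 4

Apply Theorem 5(iii) to $x=q^\pi$ and $\mathcal P=\{q\in\mathcal Q:\langle r,q\rangle=V_r^\pi\}$, with $k-1$ in place of $k$. Then use Lemma 1 with $p=1$. ∎

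### B.5 Proof of Corollary 2

Let $k=\lfloor1/\theta\rfloor$. Theorem 5(i), Lemma 1 and a union bound give a policy with at most $k$ randomizations whose $m+1$ values are within $\sqrt{184\,\theta\log(8m+8)}$ of those of $\pi$. We remove its random states one at a time.

Let $s$ be such a state. Form an MDP in which every other state has a single action, with transitions and payoffs averaged under the current policy. By Lemma 1, the vertices of its occupancy polytope come from deterministic policies. The current value vector is therefore a convex combination of the value vectors of policies that are deterministic at $s$ and unchanged elsewhere. Draw one of them with the corresponding probability.

Each value is then a martingale with at most $k$ steps. Two policies that differ only at $s$ can be coupled until time $t(s)$, so each increment has absolute value at most $2\theta$. By Azuma's inequality, a value moves by $\epsilon$ or more with probability at most
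$$
2e^{-\epsilon^2/(8k\theta^2)}\le2e^{-\epsilon^2/(8\theta)}.
$$
A union bound with $\epsilon^2=8\theta\log(4m+4)$ completes the proof. ∎

## C Proofs in Section 4

### C.1 Proof of Lemma 2

Let $\mu$ be the probability vector that Lemma 5 assigns to $E$. We first compare the Fisher metrics at $x$ and at $\mu$. Sums over $i$ below are restricted to $x_i\mu_i>0$, since the vectors involved vanish elsewhere.

**Lemma 4 (Trace Inequality).** *Let $x$ be a probability vector, and let $F\subseteq E$ be a subspace of vectors supported on $\operatorname{supp}x$. Every basis $u^1,\dots,u^n$ of $F$ that is orthonormal for $\langle\cdot,\cdot\rangle_x$ satisfies*
$$
\sum_j\|u^j\|_\mu^2\le d .
$$

*Proof.* The sum is a trace, so it does not depend on the orthonormal basis. By the spectral theorem, we may assume that the basis is also orthogonal for $\langle\cdot,\cdot\rangle_\mu$. Put $a_j=\|u^j\|_\mu^2$ and $v^j=u^j/\sqrt{a_j}$. By the Cauchy–Schwarz inequality and $\|u^j\|_x=1$,
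$$
a_j^2=\Big(\sum_i\frac{u_i^j}{\sqrt{x_i}}\cdot\frac{u_i^j\sqrt{x_i}}{\mu_i}\Big)^2\le\sum_i\frac{x_i(u_i^j)^2}{\mu_i^2}.
$$
Divide by $a_j$ and sum over $j$. The $v^j$ are orthonormal for $\langle\cdot,\cdot\rangle_\mu$, so Lemma 5 gives
$$
\sum_ja_j\le\sum_ix_i\sum_j\frac{(v_i^j)^2}{\mu_i^2}\le d.\qquad∎
$$

*Proof of Lemma 2.* Define the potential
$$
\Phi(x)=\sum_i\sqrt{\mu_ix_i}\in[0,1].
$$
Consider a step from $x$ to $x^+$ with basis $u^1,\dots,u^n$, and put $\kappa_i=\sum_j(u_i^j)^2/x_i$. Orthonormality and Lemma 4 give
$$
\sum_i\kappa_i=n,\qquad\sum_i\kappa_i\frac{x_i}{\mu_i}=\sum_j\|u^j\|_\mu^2\le d.\tag{6}
$$

For $|z|\le1$, the binomial series gives $\frac12(\sqrt{1+z}+\sqrt{1-z})\le1-z^2/8$. Both points $x\pm\ell_ju^j$ are nonnegative, so this applies to $z=\ell_ju_i^j/x_i$. Conditionally on the past,
$$
\Phi(x)-\mathbb E\,\Phi(x^+)\ \ge\ \frac18\sum_j\frac{\tau}{\ell_j^2}\sum_i\sqrt{\mu_ix_i}\,\frac{\ell_j^2(u_i^j)^2}{x_i^2}
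=\frac\tau8\sum_i\kappa_i\Big(\frac{x_i}{\mu_i}\Big)^{-1/2}.
$$
The function $z\mapsto z^{-1/2}$ is convex and decreasing. Jensen's inequality with weights $\kappa_i/n$, together with (6), bounds the last sum below by $n(d/n)^{-1/2}$. Therefore
$$
\Phi(x)-\mathbb E\,\Phi(x^+)\ge\tau\,\frac{n_0^{3/2}}{8\sqrt d}.
$$
Sum over the first $t$ steps and take expectations. The left side telescopes to at most one. Monotone convergence as $t\to\infty$ proves the lemma. ∎

### C.2 Proof of Lemma 3

*Termination.* If the chosen length satisfies $\ell_j<N^{-2}$, then at least one of the two signs makes a new inequality tight. Tight inequalities stay tight, so the expected number of such steps is at most $2I$.

The conditional probability of choosing a length equal to $N^{-2}$ is at most $n\tau N^4\le N^5\tau$. The expected number of these steps is therefore at most $N^5\,\mathbb E\,T$. The walk stops almost surely and is a bounded martingale, so $\mathbb E\,x'=x$.

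*A bound for one step.* At a point $y$, orthonormality and the Cauchy–Schwarz inequality give, for every $g\in\mathbb R^N$,
$$
\sum_j\langle g,u^j\rangle^2=\max_{u\in F,\ \|u\|_y=1}\langle g,u\rangle^2\le\sum_iy_i\,g(i)^2.\tag{7}
$$
In particular, $\sigma=1$ is valid for $g\in[-1,1]^N$.

*(i)* Apply (7) to each coordinate of $i\mapsto\phi_i$ and add the results. One step of the martingale $\sum_iy_i\phi_i$ has conditional second moment at most $\tau\sum_iy_i\|\phi_i\|^2\le\tau R^2$. Orthogonality of martingale increments proves the claim.

*(ii)* Let $\lambda=\epsilon/(2\sigma^2T_0)$. The assumptions give $\lambda\le N^2/(2\sigma)$, so $|\lambda\ell_j\langle g,u^j\rangle|\le1$. Since $\cosh z\le1+z^2$ for $|z|\le1$, a step $\Delta$ satisfies, conditionally on the past,
$$
\mathbb E\,e^{\lambda\langle g,\Delta\rangle}=\sum_j\frac{\tau}{\ell_j^2}\cosh\big(\lambda\ell_j\langle g,u^j\rangle\big)\le1+\lambda^2\tau\sum_j\langle g,u^j\rangle^2\le e^{\lambda^2\sigma^2\tau}.
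$$
The last inequality uses the equality in (7) and the hypothesis.

Hence $\exp(\lambda\langle g,y-x\rangle-\lambda^2\sigma^2T)$, evaluated at the current point and clock, is a nonnegative supermartingale. Fatou's lemma and Markov's inequality give
$$
\Pr\big(\langle g,x'-x\rangle\ge\epsilon,\ T\le T_0\big)\le e^{-\lambda\epsilon+\lambda^2\sigma^2T_0}=e^{-\epsilon^2/(4\sigma^2T_0)}.
$$
The same argument applies to $-g$. ∎

### C.3 Proof of Theorem 5

If $\dim(x)\le k$, take $x'=x$. Otherwise $k+1\le\dim(x)<N$. No construction below enlarges the support. For $g\in[-1,1]^N$, we always have $|\langle g,x'-x\rangle|\le2\le N$, so Lemma 3(ii) with $\sigma=1$ holds for all $\epsilon>0$.

**Part (i).** Run Algorithm 1 with $\mathcal K=\mathcal P$. At a point $y$, return $F=\mathcal T(y)$ if $\dim(y)>k$, and stop otherwise.

For $j\ge0$, put $n_j=2^j(k+1)$. Stage $j$ consists of the steps taken while $n_j\le\dim(y)<2n_j$. These steps are consecutive because $\mathcal T(y)$ only shrinks.

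Condition on the history at the start of a nonempty stage, and let $E$ be the space $\mathcal T(y)$ at that time. By Lemma 2, the expected clock time of the stage is at most $8\sqrt{2n_j}/n_j^{3/2}=8\sqrt2/n_j$. Therefore
$$
\mathbb E\,T\le\sum_{j\ge0}\frac{8\sqrt2}{2^j(k+1)}\le\frac{23}{k+1}.
$$

Lemma 3 now gives the running time, the mean and the variance bound. The event $\mathcal E=\{T\le46/(k+1)\}$ has probability at least $1/2$, and Lemma 3(ii) gives the conditional tail bound.

**Part (ii).** While the current point $y$ has $\dim(y)>m$, the space $\mathcal T(y)$ contains a nonzero vector orthogonal to all the $g_l$. Move along it until a coordinate vanishes. This lowers the dimension and changes no $\langle g_l,y\rangle$. We may thus assume $\dim(x)\le m$.

We next describe one phase. It starts from a point $x^0$ with $d=\dim(x^0)\in[k+1,m]$. Put
$$
D=\sqrt{\frac{368\log(32m/d)}d},\qquad\mathcal K=\big\{y\in\mathcal P:\ |\langle g_l,y-x^0\rangle|\le D\text{ for all }l\big\}.
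$$
Run Algorithm 1 in $\mathcal K$, returning $F=\mathcal T_{\mathcal K}(y)$ as long as its dimension exceeds $d/2$. Lemma 2 with $E=\mathcal T(x^0)$ gives $\mathbb E\,T\le23/d$. Hence $\Pr(T>92/d)\le1/4$.

Let $x^1$ be the output, and let $Z$ count the indices $l$ with $|\langle g_l,x^1-x^0\rangle|=D$. By Lemma 3(ii),
$$
\mathbb E\big[Z\,\mathbf 1\{T\le92/d\}\big]\le2m\,e^{-dD^2/368}=\frac d{16}.
$$
By Markov's inequality and a union bound, $Z\le d/4$ with probability at least $1/2$. In that case
$$
\dim(x^1)\le\dim\mathcal T_{\mathcal K}(x^1)+Z\le\frac{3d}4 .
$$
Otherwise, repeat the phase from $x^0$ with fresh randomness.

Run phases until the dimension is at most $k$. Their starting dimensions, in reverse order, are at least $(4/3)^j(k+1)$ for $j=0,1,\dots$. The total change of each $\langle g_l,\cdot\rangle$ is therefore at most
$$
\sqrt{\frac{368\log(32m/(k+1))}{k+1}}\ \sum_{j\ge0}\Big(\frac34\Big)^{j/2}\le150\sqrt{\frac{\log(32m/(k+1))}{k+1}}.
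$$

There are $O(\log(2m))$ phases, each attempted at most twice in expectation. By Lemma 3, an attempt takes at most $2(N+2m)+23N^5$ steps in expectation. Each step needs only linear algebra of polynomial size.

**Part (iii).** Start a phase at $x^0$ with $d=\dim(x^0)>k$. Let $E=\mathcal T(x^0)$, let $\mu$ be given by Lemma 5, and take $\mathcal K=\mathcal P$. Stop once $\dim(y)\le d/2$.

At any other point $y$, choose a basis of $\mathcal T(y)$ that is orthonormal for $\langle\cdot,\cdot\rangle_y$ and orthogonal for $\langle\cdot,\cdot\rangle_\mu$. By Lemma 4, at most $d/4$ of its vectors have $\|u\|_\mu^2>4$. Return the span $F$ of the others. Then
$$
\dim F>d/4,\qquad \|u\|_\mu\le2\|u\|_y\quad\text{for all }u\in F.
$$
Lemma 2 gives $\mathbb E\,T\le64/d$. The event $\mathcal E=\{T\le128/d\}$ thus has probability at least $1/2$.

For $g\in\mathbb R^N$, put $|g|_\mu^2=\sum_i\mu_ig(i)^2$. Since $|\langle g,u\rangle|\le|g|_\mu\|u\|_\mu$ on $E$, the hypothesis of Lemma 3(ii) holds with $\sigma=2|g|_\mu$.

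Let $\Delta\in E$ be the total displacement in the phase. Lemma 5, applied to a single vector, gives $|\Delta_i|\le\sqrt d\,\mu_i\|\Delta\|_\mu$. Therefore
$$
\|\Delta\|_\mu^2\le\sqrt d\,\|\Delta\|_\mu\|\Delta\|_1\le2\sqrt d\,\|\Delta\|_\mu .
$$
It follows that $|\langle g,\Delta\rangle|\le\sqrt d\,\sigma\le N\sigma$, so the restriction on $\epsilon$ in Lemma 3(ii) can be dropped. For all $\epsilon>0$ and all $g$ with $|g|_\mu>0$,
$$
\Pr\big(|\langle g,\Delta\rangle|\ge\epsilon\ \big|\ \mathcal E\big)\le4\exp\Big(-\frac{d\,\epsilon^2}{2048\,|g|_\mu^2}\Big).
$$

Apply Lemma 6, conditionally on $\mathcal E$, to the vector $Y=(\Delta_i/\sqrt{\mu_i})_i$ and the set $\{(\sqrt{\mu_i}\,g(i))_i:g\in\mathcal G\}$, both indexed by $\operatorname{supp}\mu$. This gives
$$
\mathbb E\Big[\sup_{g\in\mathcal G}|\langle g,\Delta\rangle|\ \Big|\ \mathcal E\Big]\le \frac{C'\,w(\mathcal G)}{\sqrt d}
$$
for an absolute constant $C'$.

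Select an outcome that satisfies this bound, and iterate until the dimension is at most $k$. The dimension at least halves in each phase, and every phase starts at dimension at least $k+1$. The errors therefore sum to at most $C'(1-2^{-1/2})^{-1}w(\mathcal G)/\sqrt{k+1}$. ∎

## D Some Useful Lemmas

**Lemma 5 (Lewis, 1978).** *Let $E\subseteq\mathbb R^N$ be a subspace of dimension $d\ge1$, and let $\mathcal I$ be the union of the supports of its vectors. There is a probability vector $\mu$ with support $\mathcal I$ such that, for all $v^1,\dots,v^n\in E$ orthonormal for $\langle\cdot,\cdot\rangle_\mu$,*
$$
\sum_j(v_i^j)^2\le d\,\mu_i^2\qquad\text{for all }i\in\mathcal I .
$$

*Proof.* Write $E=\{(b_i^\top z)_i:z\in\mathbb R^d\}$. The $b_i$ span $\mathbb R^d$, and $b_i\ne0$ exactly when $i\in\mathcal I$. For a positive probability vector $\mu$ on $\mathcal I$, let
$$
\Sigma(\mu)=\sum_{i\in\mathcal I}\frac{b_ib_i^\top}{\mu_i}.
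$$
For each $i\in\mathcal I$ we have $\Sigma(\mu)\succeq\sum_lb_lb_l^\top+(\mu_i^{-1}-1)b_ib_i^\top$, so $\det\Sigma(\mu)\to\infty$ as $\mu_i\to0$. Hence $\log\det\Sigma(\mu)$ has a positive minimizer.

At the minimizer, the first-order condition says that $b_i^\top\Sigma^{-1}b_i/\mu_i^2$ does not depend on $i\in\mathcal I$. Multiplying by $\mu_i$ and summing shows that the common value is $\operatorname{tr}(\Sigma^{-1}\Sigma)=d$.

If the vectors $v^j=(b_i^\top z_j)_i$ are orthonormal, then $z_j^\top\Sigma z_l=\mathbf 1\{j=l\}$, and so $\sum_jz_jz_j^\top\preceq\Sigma^{-1}$. Thus $\sum_j(v_i^j)^2\le b_i^\top\Sigma^{-1}b_i=d\mu_i^2$. ∎

**Lemma 6 (Subgaussian Comparison).** *Let a random vector $Y\in\mathbb R^n$ satisfy*
$$
\Pr(|\langle a,Y\rangle|\ge\epsilon)\le4\exp\Big(-\frac{\epsilon^2}{K^2\|a\|^2}\Big)\quad\text{for all }a\ne0,\ \epsilon>0.
$$
*Let $z$ be a standard Gaussian vector. Then, for an absolute constant $C$ and every bounded $\mathcal A\subset\mathbb R^n$,*
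$$
\mathbb E\sup_{a\in\mathcal A}|\langle a,Y\rangle|\le CK\ \mathbb E\sup_{a\in\mathcal A}|\langle a,z\rangle| .
$$

*Proof.* This combines the generic chaining bound with the majorizing measure theorem; see Talagrand (2005) or Vershynin (2018, Section 8.6). ∎

**Lemma 7 (Nets for Halfspaces).** *There is an absolute constant $C$ such that, for every distribution on $\{\pm1\}^M$ and every $\delta\in(0,1/2]$, some set of at most $C(M+1)\delta^{-1}\log(1/\delta)$ points of $\{\pm1\}^M$ meets every halfspace of probability at least $\delta$.*

*Proof.* Halfspaces in $\mathbb R^M$ have VC dimension $M+1$. Apply the ε-net theorem (Haussler and Welzl, 1987; Blumer et al., 1989). ∎
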